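# A Short Proof of the Confidence-Sequence Guarantees for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Voráček (2024) analyses two confidence sequences for a Bernoulli mean and uses them to speed up randomized smoothing. The union-bound sequence has worst-case width of order $\sqrt{(\log(1/\alpha)+\log\log t)/t}$, and the betting sequence has worst-case width of order $\sqrt{(\log(1/\alpha)+\log t)/t}$. We prove both theorems by one elementary argument, which compares the two endpoints of an interval with each other instead of comparing each with the sample mean. For betting, the only further estimate is a short induction showing that the bettor gives every count of ones probability at least $1/(2t)$. We need no regret bound, Gamma function, relative entropy, Pinsker's inequality or Hoeffding's inequality. We also show that the sample $1,0,1,0,\dots$ attains both rates.

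*The two steps that shorten the proof are Lemmas 2.2 and 2.7.*

## 1 Introduction

**Certification by sampling:** Randomized smoothing certifies a prediction by estimating the mean of a Bernoulli variable. Each observation costs one evaluation of a classifier, so one wants to stop as early as possible. A confidence sequence allows this, because its intervals are valid at all times simultaneously.

**The guarantees:** Voráček (2024) proves two theorems, one for a union-bound construction and one for a betting construction. Each asserts validity, an upper bound on the width, and that this bound is attained in the worst case. We treat the pair as the main result and prove all of these assertions.

**Where the work lies:** The existing analysis of betting compares the bettor with the best constant bet in hindsight. It bounds the regret, rewrites the result as a relative-entropy ball around the sample mean, and then bounds the diameter of that ball. The theorem, however, concerns only the distance between two endpoints. Two parameters that both make the observed count reasonably likely must be close, and this can be checked directly.

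**Contributions:**

- We derive both width bounds from Lemma 2.2, which uses only Markov's inequality and $ab\le((a+b)/2)^2$.
- We replace the regret analysis by Lemma 2.7, whose induction step amounts to adding two coefficients.
- We prove worst-case attainment on an explicit sample, for all $\alpha\in(0,1)$ and all $t\ge2$, without the law of the iterated logarithm.

No cited result is used as a step in any proof.

**Notation:** Under $\mathbb P_p$, with expectation $\mathbb E_p$, the observations $X_1,X_2,\dots$ are independent Bernoulli variables of mean $p$. We put $H_t=X_1+\dots+X_t$. The first $t$ terms of a sequence $\mathbf x$ are $\mathbf x_{:t}$, and $\mathbb P_p(\mathbf x_{:t})$ is the probability of observing them. Throughout, $0<\alpha<1$ and logarithms are natural. For subsets of $[0,1]$ we set $\inf\emptyset=1$ and $\sup\emptyset=0$. The symbol $\asymp$ means equality up to universal constant factors.

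### 1.1 Paper organization

Subsection 2.1 states the lemma on endpoints, and Subsection 2.2 recalls confidence sequences. Subsections 2.3 and 2.4 treat the two constructions. Section 3 compares our argument with earlier ones. Complete proofs are in the appendices.

## 2 Randomized Smoothing

Fix a classifier, an input and a class. Let $X_i$ indicate whether the classifier returns that class on the $i$-th noisy copy of the input. The certified radius is an increasing function of the mean $p$ of $X_i$ (Cohen et al., 2019). From now on, only the estimation of $p$ matters.

### 2.1 Confidence Intervals

**Definition 2.1 (Randomized Clopper–Pearson interval).** Suppose $n$ observations contain $h$ ones. Draw $w$ uniformly from $[0,1]$, independently of the observations, and put

$$T^+(p)=\mathbb P_p(H_n>h)+w\,\mathbb P_p(H_n=h),\qquad T^-(p)=\mathbb P_p(H_n<h)+w\,\mathbb P_p(H_n=h).$$

The interval with error $\delta$ on each side is $[u,v]$, where

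$$u=\inf\{p: T^+(p)>\delta\},\qquad v=\sup\{p:T^-(p)>\delta\}.$$

This construction goes back to Clopper and Pearson (1934) and Stevens (1950). The next lemma bounds its width, and also the width of the betting intervals.

**Lemma 2.2 (Two endpoints).** *Let $n\ge1$, $h\in\{0,\dots,n\}$, $0\le p\le q\le1$ and $\delta>0$. If $\mathbb P_p(H_n\ge h)\ge\delta$ and $\mathbb P_q(H_n\le h)\ge\delta$, then*

$$(q-p)^2\le\frac{2\log(1/\delta)}{n}.$$

For lower bounds only, we use a standard form of the Cauchy–Schwarz inequality.

**Lemma 2.3.** *For $p\in[\frac14,\frac34]$, $q\in[0,1]$ and $\varphi:\{0,1\}^n\to[0,1]$,*

$$\mathbb E_p\varphi\ge(\mathbb E_q\varphi)^2\,e^{-8n(q-p)^2}.$$

Both lemmas are proved in Appendix A.

### 2.2 Confidence Sequences

**Definition 2.4 (Confidence sequence).** Let the intervals $[L_t,U_t]$ be computed from $X_1,\dots,X_t$ and possibly from independent random draws. They form a confidence sequence at level $1-\alpha$ if, for every $p\in[0,1]$,

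$$\mathbb P_p\big(L_t\le p\le U_t\text{ for all }t\ge1\big)\ge1-\alpha.$$

The width at time $t$ is $\varepsilon_t=U_t-L_t$.

Both algorithms below start from $L=0$ and $U=1$. To *update with* $[u,v]$ means to set $L\gets\max\{L,u\}$ and $U\gets\min\{U,v\}$. Widths never exceed $1$, so our lower bounds are truncated accordingly.

**Related work:** Confidence sequences were introduced by Darling and Robbins (1967). Spreading the error over geometrically spaced times is a classical device; see Howard et al. (2021). Likelihood-ratio constructions go back to Ville (1939), Wald (1947), Robbins (1970) and Lai (1976). The betting sequence below uses the rule of Krichevsky and Trofimov (1981), and is also studied by Ryu and Bhatt (2024).

### 2.3 Union bound confidence sequence

**Algorithm 1.** At time $2^j$, for $j=1,2,\dots$, spend the error budget $\alpha/(j(j+1))$, divided equally between the two sides. That is, update with the interval of Definition 2.1 for $n=2^j$ and

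$$\delta=\delta_j:=\frac{\alpha}{2j(j+1)}.$$

**Intuition on the width:** At time $t$, the latest update used more than $t/2$ observations and an error of order $\alpha/\log^2t$. Lemma 2.2 turns these two facts into the rate.

**Theorem 2.5.** *Algorithm 1 gives a confidence sequence at level $1-\alpha$. For $t\ge2$, let $k=\lfloor\log_2t\rfloor$ and $\Lambda_k=\log((k+1)/\alpha)$. For every sample and all draws $w$,*

$$\varepsilon_t\le4\sqrt{\Lambda_k/t}.$$

*On the sample $1,0,1,0,\dots$, whenever the draws up to time $t$ are at least $1/2$,*

$$\varepsilon_t\ge\tfrac14\min\big\{1,\sqrt{\Lambda_k/t}\big\}.$$

*If $\alpha<1/32$, this lower bound holds for all draws.*

The proof is in Appendix B. For $t\ge3$ we have $\Lambda_k\asymp\log(1/\alpha)+\log\log t$, so this is Voráček's first theorem with explicit constants. We follow the schedule in his theorem statement. His pseudocode shifts the index by one, and Remark B.1 shows that the same bounds hold for it.

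Voráček deduces from results on the iterated logarithm that this rate is optimal. That corollary is not needed for either theorem. For $\alpha\le1/8$, which includes the customary $\alpha=0.001$, Lemma 2.3 gives a direct proof (Appendix D).

**Proposition 2.6.** *Let $\alpha\le1/8$, and let $\bar\varepsilon_t$ be the worst-case width at time $t$ of any confidence sequence at level $1-\alpha$. Then, for infinitely many $t$,*

$$\bar\varepsilon_t\ge\frac16\sqrt{\frac{\log(1/\alpha)+\log\log t}{t}}.$$

### 2.4 Confidence sequences based on betting

**Betting strategy:** After $t$ observations, the bettor predicts a one with probability $(H_t+\frac12)/(t+1)$. These predictions define a probability law $Q$ on binary sequences. The wealth against a candidate mean $p$ is $W_t(p)=Q(\mathbf x_{:t})/\mathbb P_p(\mathbf x_{:t})$, and the candidate is rejected when the wealth exceeds $1/\alpha$.

**Algorithm 2.** At each time $t\ge1$, update with $[\inf I_t,\sup I_t]$, where

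$$I_t=\{p\in[0,1]:\ \mathbb P_p(\mathbf x_{:t})\ge\alpha\,Q(\mathbf x_{:t})\}.$$

**From strings to counts:** If $\mathbf x_{:t}$ contains $h$ ones, multiplying the predictions gives

$$Q(\mathbf x_{:t})=\frac1{t!}\prod_{i=1}^{h}\big(i-\tfrac12\big)\prod_{i=1}^{t-h}\big(i-\tfrac12\big).$$

Thus $Q$, like $\mathbb P_p$, ignores the order of the observations. Summing over the strings with $h$ ones yields

$$I_t=\{p\in[0,1]:\ \mathbb P_p(H_t=h)\ge\alpha\,Q(H_t=h)\}.\tag{1}$$

The $Q$-probability of a single string can be exponentially small, and the regret bound serves to identify its exponent. A count has no exponent to identify.

**Lemma 2.7.** *For all $t\ge1$ and $h\in\{0,\dots,t\}$, we have $Q(H_t=h)\ge1/(2t)$.*

Every $p\in I_t$ therefore gives the observed count probability at least $\alpha/(2t)$, and Lemma 2.2 applies.

**Theorem 2.8.** *Algorithm 2 gives a confidence sequence at level $1-\alpha$. For every $t\ge1$ and every sample,*

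$$\varepsilon_t\le\sqrt{\frac{2\log(2t/\alpha)}{t}}.$$

*On the sample $1,0,1,0,\dots$, for every $t\ge1$,*

$$\varepsilon_t\ge\frac14\min\Big\{1,\sqrt{\frac{\log(t/\alpha)}{t}}\Big\}.$$

The lemma and the theorem are proved in Appendix C. For $t\ge2$ we have $\log(2t/\alpha)\le2(\log(1/\alpha)+\log t)$, so this is Voráček's second theorem with explicit constants.

## 3 Comparison of Proofs

The table lists what each step rests on once the citations are unfolded.

| Step | Voráček (2024) and the works cited there | Here |
|---|---|---|
| Betting, width | Krichevsky–Trofimov regret bound, relative entropy, Pinsker's inequality | Lemmas 2.2 and 2.7 |
| Union bound, width | Hoeffding's inequality, comparison with Hoeffding's interval | Lemma 2.2 |
| Betting, validity | Martingale property, Ville's inequality | The underlying sum over first rejections |
| Union bound, validity | Coverage of each interval, union bound | The same |
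| Betting, attainment | No separate argument in Voráček (2024) | Wealth on $1,0,1,0,\dots$ |
| Union bound, attainment | Law of the iterated logarithm and a finite-time version | Cauchy–Schwarz on $1,0,1,0,\dots$ |

The largest saving is in the width of the betting sequence. The upper bound for the union-bound sequence was already short given Hoeffding's inequality. There the gain is that it needs no tool beyond the one used for betting.

The simplification costs a constant factor. The regret bound gives $\log(2\sqrt t/\alpha)$ where Theorem 2.8 has $\log(2t/\alpha)$. This does not affect the original theorem, which is stated up to universal constants.

### 3.1 Related work

The most direct earlier proof for betting that we know is in Ryu and Bhatt (2024, Theorem 3.3, Corollary 3.4 and Remark 3.5). It writes the wealth as a Beta integral and applies Ville's inequality, Pinsker's inequality and Stirling's approximation. The inductive regret bound of Willems et al. (1995) avoids Stirling's approximation, but still needs analytic estimates to compare with the maximized likelihood. Orabona and Jun (2023) use regret to treat general bounded observations. Recent work keeps to these routes: Kueffner et al. (2026) use Beta functions and relative-entropy balls for larger alphabets, and Vovk and Wang (2026, Proposition 9) combine Voráček's doubling argument with Hoeffding's inequality.

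Several of our ingredients are classical:

- Form (1) is modelled on the binomial example of Robbins (1970), where a uniform prior gives every count probability exactly $1/(t+1)$.
- The proof of Lemma 2.2 is the exponential-moment method of Chernoff (1952), applied to two laws at once in the spirit of the Bhattacharyya bound. Its conclusion also follows from two applications of the inequality of Hoeffding (1963).
- The sum over first rejections is the argument of Ville and Wald.
- The iterated-logarithm lower bound is due to Farrell (1964). Duchi and Haque (2024) give an information-theoretic proof for every $\alpha<1$. Our proof of Proposition 2.6 uses the known device of disjoint time windows; compare Chen and Li (2015).

Our contribution is the route through Lemmas 2.2 and 2.7, together with the explicit worst-case calculations.

## 4 Conclusion

Both width bounds hold for the same reason. The endpoints give the observed count tail probabilities of at least $\delta$, so they lie within $\sqrt{2\log(1/\delta)/n}$ of each other. The union bound supplies $\delta\asymp\alpha/\log^2t$, and betting supplies $\delta=\alpha/(2t)$. The alternating sample shows that neither analysis loses more than a constant factor.

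## A Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* Put $d=q-p$. Then $d<1$, since $p=0$ and $q=1$ would force both $h=0$ and $h=n$. The function $f(i)=(1+d)^i(1-d)^{n-i}$ is positive and nondecreasing, so Markov's inequality gives

$$\delta f(h)\le\mathbb E_pf(H_n)=(1-d+2dp)^n,\qquad \delta f(n-h)\le\mathbb E_qf(n-H_n)=(1+d-2dq)^n.$$

The two bases are positive and have average $1-d^2$, so their product is at most $(1-d^2)^2$. Multiply the two inequalities and divide by $f(h)f(n-h)=(1-d^2)^n$ to obtain

$$\delta^2\le(1-d^2)^n\le e^{-nd^2}.\qquad\square$$

*Proof of Lemma 2.3.* By Cauchy–Schwarz and $\varphi^2\le\varphi$,

$$(\mathbb E_q\varphi)^2\le\mathbb E_p\varphi\cdot\sum_{\mathbf x\in\{0,1\}^n}\frac{\mathbb P_q(\mathbf x)^2}{\mathbb P_p(\mathbf x)}=\mathbb E_p\varphi\cdot\Big(1+\frac{(q-p)^2}{p(1-p)}\Big)^n.$$

Now use $p(1-p)\ge1/8$ and $1+y\le e^y$. $\square$

## B Proof of Theorem 2.5

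**Validity.** Let $p$ be the true mean. Given $H_n=h$, the variable $T^+(p)$ is uniform on $[\mathbb P_p(H_n>h),\mathbb P_p(H_n\ge h)]$. These intervals tile $[0,1]$, and each is selected with probability equal to its length. Hence $T^+(p)$ is uniform on $[0,1]$, and likewise so is $T^-(p)$. The $j$-th update can exclude $p$ only if one of the two is at most $\delta_j$. The total failure probability is therefore at most $\sum_{j\ge1}2\delta_j=\alpha$.

**Width.** Consider the update $[u,v]$ at time $n=2^k>t/2$, so that $\varepsilon_t\le v-u$. We may assume $u<v$. Any $p\le q$ with $T^+(p)>\delta_k$ and $T^-(q)>\delta_k$ satisfy the hypotheses of Lemma 2.2, and $v-u$ is the supremum of $q-p$ over such pairs. Since $1/\delta_k\le(k+1)^4/\alpha\le e^{4\Lambda_k}$,

$$(v-u)^2\le\frac{2\log(1/\delta_k)}{n}\le\frac{16\Lambda_k}{t}.$$

**Attainment.** Put $d=\frac14\min\{1,\sqrt{\Lambda_k/t}\}$ and fix $p\in[\frac12,\frac12+d]$. It suffices to show that $T^\pm(p)>\delta_j$ at each update $j\le k$, because then $L_t\le p\le U_t$.

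On the alternating sample, update $j$ has $n=2^j$ and $h=n/2$. By symmetry, $w\ge\frac12$ implies $T^\pm(\frac12)\ge\frac12$. Since $\Lambda_{i+1}\le2\Lambda_i$ for $i\ge1$, we have $8nd^2\le2^{j-k}\Lambda_k/2\le\Lambda_j/2$. Each of $T^\pm$ is the expectation of a $[0,1]$-valued function of $n$ observations, so Lemma 2.3 with $q=\frac12$ gives

$$T^\pm(p)\ge T^\pm(\tfrac12)^2\,e^{-\Lambda_j/2}\ge\frac14\sqrt{\frac{\alpha}{j+1}}.\tag{2}$$

This exceeds $\delta_j$ when $j\ge2$. For $j=1$, we have directly $T^+(p)\ge p$ and $T^-(p)\ge1-p$, and both are at least $\frac14>\delta_1$.

For arbitrary $w$ we still have $T^\pm(\frac12)\ge\frac14$, because $\mathbb P_{1/2}(H_n=n/2)\le\frac12$. Then (2) holds with $\frac1{16}$ in place of $\frac14$, and this exceeds $\delta_j$ for every $j\ge1$ if $\alpha<1/32$. $\square$

**Remark B.1.** With the indexing of Voráček's pseudocode, the error $\delta_{j+1}$ is used at time $2^j$, for $j\ge0$. Validity is unchanged. So is the width bound, since $1/\delta_{k+1}\le(k+1)^4/\alpha$ for $k\ge1$. For attainment, the thresholds at times $2,4,\dots$ only decrease, and the extra update at time $1$ has $T^\pm(p)\ge wp\ge\frac14>\delta_1$ when $w\ge\frac12$. Only the supplementary assertion about all draws needs a change: the draw at time $1$ should still be at least $\frac12$.

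## C Proofs of Lemma 2.7 and Theorem 2.8

*Proof of Lemma 2.7.* Write $\pi_t(h)=Q(H_t=h)$. We have $\pi_1(0)=\pi_1(1)=\frac12$, and the prediction rule gives

$$(t+1)\,\pi_{t+1}(h)=\big(h-\tfrac12\big)\pi_t(h-1)+\big(t-h+\tfrac12\big)\pi_t(h).$$

For $1\le h\le t$, the two coefficients are positive and sum to $t$. For $h\in\{0,t+1\}$, only one term is present, and its coefficient is $t+\frac12$. By induction, the right side is at least $t\cdot\frac1{2t}=\frac12$. $\square$

*Proof of Theorem 2.8.*

**Validity.** Fix $p\in[0,1]$. Let $S$ be the set of finite strings $\mathbf x$ such that $\mathbb P_p(\mathbf x)<\alpha Q(\mathbf x)$ and no proper prefix of $\mathbf x$ satisfies this inequality. If $p$ is ever excluded, the sample begins with a string in $S$. No sample begins with two such strings, so the failure probability is at most

$$\sum_{\mathbf x\in S}\mathbb P_p(\mathbf x)\le\alpha\sum_{\mathbf x\in S}Q(\mathbf x)\le\alpha.$$

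**Width.** By (1) and Lemma 2.7, every $p\in I_t$ satisfies $\mathbb P_p(H_t=h)\ge\alpha/(2t)$. Lemma 2.2 with $n=t$ and $\delta=\alpha/(2t)$ shows that any two points of $I_t$ are within $\sqrt{2\log(2t/\alpha)/t}$ of each other. Finally, $\varepsilon_t\le\sup I_t-\inf I_t$.

**Attainment.** Put $d=\frac14\min\{1,\sqrt{\log(t/\alpha)/t}\}$ and fix $p\in[\frac12,\frac12+d]$. It suffices to show that $W_s(p)\le1/\alpha$ for all $s\le t$.

The wealth starts at $1$. On the alternating sample, round $2j-1$ multiplies it by $1/(2p)\le1$, so only even times need checking. Round $2j$ multiplies it by $(1-\frac1{2j})/(2(1-p))$. Since $d\le\frac14$,

$$\frac1{4p(1-p)}\le\frac1{1-4d^2}\le1+8d^2.$$

Using $\log(1+y)\le y$, we get for $1\le m\le t$

$$\log W_{2m}(p)\le\sum_{j=1}^m\Big(8d^2-\frac1{2j}\Big)\le m\Big(8d^2-\frac{\log t}{2t}\Big)\le\frac m{2t}\log\frac1\alpha\le\log\frac1\alpha.$$

The second inequality holds because the average of $1/j$ over $j\le m$ is at least its average over $j\le t$, which is at least $(\log t)/t$. $\square$

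## D Proof of Proposition 2.6

Fix an integer $\lambda\ge\log(1/\alpha)$, so that $\lambda\ge3$, and put $K=\lfloor8\alpha e^{\lambda/2}\rfloor+1$. We first prove the finite-sample statement

$$\bar\varepsilon_t\ge\tfrac14\sqrt{\lambda/t}\quad\text{for some }t\in\{\lambda,\lambda^2,\dots,\lambda^K\}.\tag{3}$$

Suppose (3) fails. Let $\tau$ be the first time the interval omits $\frac12$, so $\mathbb P_{1/2}(\tau<\infty)\le\alpha$. Lemma 2.3 applies to any event decided by time $n$: take $\varphi$ to be its conditional probability given the first $n$ observations.

For $1\le k\le K$, put $s=\lambda^{k-1}$, $t=\lambda^k$ and $q=\frac12+\frac1{4\sqrt s}$. The interval at time $t$ is too short to contain both $q$ and $\frac12$, so $\mathbb P_q(\tau\le t)\ge\frac78$. Lemma 2.3 with $p=\frac12$ and $n=s$ gives $\mathbb P_q(\tau\le s)^2\le\alpha e^{1/2}<\frac14$. Hence $\mathbb P_q(s<\tau\le t)\ge\frac38$, and the same lemma with $n=t$ gives

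$$\mathbb P_{1/2}(s<\tau\le t)\ge\tfrac18e^{-\lambda/2}.$$

These $K$ events are disjoint, so $K\le8\alpha e^{\lambda/2}$. This contradicts the choice of $K$ and proves (3).

For the time $t$ in (3),

$$\frac{\log t}{\alpha}\le\frac{K\log\lambda}{\alpha}\le\big(8e^{\lambda/2}+e^\lambda\big)\log\lambda\le3e^\lambda\log\lambda\le e^{2\lambda}.$$

Thus $\log(1/\alpha)+\log\log t\le2\lambda$, and (3) gives the stated bound because $4\sqrt2<6$. Since $t\ge\lambda$ and $\lambda$ can be arbitrarily large, there are infinitely many such $t$. $\square$
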